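# Memory Is Worth at Most a Factor e/(e−1) in Stealthy Attacks on Remote Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an attacker gains from memory when it replaces the innovations sent to a remote estimator. The plant is linear and Gaussian, and the attacker knows the model and has a clock. Stealthiness is a bound on the Kullback–Leibler divergence of the whole received sequence, and damage is the excess mean-square error. We prove that an explicit memoryless attack causes at least $1-1/e$ of the damage of any equally stealthy causal attack, linear or not. This holds in every dimension, in steady state for stable plants and on finite horizons for arbitrary ones. The constant is sharp. In the worst case over plants of order $n$, it is not improved asymptotically by $o(n)$ bits, $o(n)$ linear registers or $o(n)$ past attack signals. For stable time-invariant recursions of order $2\le r\le n/2$ with a deterministic offset, the worst-case fraction over plants and stealthiness levels exceeds $1-1/e$ by $r/n$, up to constant and logarithmic factors. If the innovations are read through Gaussian noise with correlation $\rho$, the sharp constant becomes $1-e^{-(1+\rho)/2}$.

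## 1. Introduction

Cyber-physical systems often compute state estimates far from their sensors, so the link between the two is a natural target. A defender who plans countermeasures needs to know which of an attacker's resources matter. This paper is about one such resource, memory.

Bai et al. (2017a,b) measured stealthiness by the Kullback–Leibler (KL) divergence rate and derived performance limits for scalar sensor attacks and for actuator attacks. Fang and Zhu (2020) obtained spectral tradeoffs for additive injections. For sensors that transmit innovations, Guo et al. (2017, 2018) optimized memoryless linear attacks, and Shang et al. (2022) refined those solutions and allowed a nonzero mean.

Liu et al. (2020) gave the attacker memory through the recursion $\tilde z_k=T\tilde z_{k-1}+Sz_k$. They optimized it for scalar plants, showed that it beats the attack of Guo et al. (2018), and interpreted the gain as a tradeoff between information and damage. History-dependent attacks were studied further by Shang and Chen (2021) and Liu et al. (2022). Memory also enters the scheduling problem of Mairaj ud din et al. (2026). To our knowledge, none of these works bounds the value of memory uniformly over plants, or says how much memory is needed to realize it.

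We make three contributions.

1. A sign flip with a matrix gain, plus a deterministic signal, attains $1-1/e$ of the damage of the best causal attack (Theorems 5 and 6). This is a bound on an adaptivity gap. The same constant arises, for different reasons, in stochastic submodular maximization (Asadpour and Nazerzadeh, 2016).
2. Guaranteeing any larger fixed fraction requires memory proportional to the plant order (Theorem 9). For time-invariant linear recursions we determine the worst-case gain up to logarithmic factors (Theorem 11).
3. For the scalar plants of Liu et al. (2020), the best memoryless attack attains the fraction $(2+|A|)/(2+2|A|)$ at the worst stealthiness level (Theorem 12).

*Notations:* $x_i^j=(x_i,\dots,x_j)$. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|X\|_2=(E|X|^2)^{1/2}$. For matrix sequences, $\langle f,g\rangle=\sum_j\operatorname{tr}f_j^Tg_j$ and $|f|^2=\langle f,f\rangle$. A filter is written $f(\zeta)=\sum_{j\ge0}f_j\zeta^j$. An unmarked integral is an average over $\zeta=e^{-i\omega}$, $\omega\in[-\pi,\pi]$. The $k\times k$ block Toeplitz matrix with symbol $f$ is $T_k(f)$. The KL divergence of a random vector $X$ from the standard Gaussian law is $D(X)$.

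## 2. Problem Formulation

### 2.1 System Model

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The noises are independent, white and Gaussian, with covariances $Q\succeq0$ and $R\succ0$. Except in Theorem 5, $A$ is Schur stable.

The sensor runs a Kalman filter in steady state, with prediction error covariance $P$. Put $\Sigma=CPC^T+R$ and $K=PC^T\Sigma^{-1}$. The normalized innovations $z_k=\Sigma^{-1/2}(y_k-C\hat x_{k|k-1})$ are i.i.d. $\mathcal N(0,I_m)$, and
$$\hat x_{k+1|k}=A\hat x_{k|k-1}+Bz_k,\qquad B=AK\Sigma^{1/2}.$$
The remote estimator runs this recursion on the received signal $\tilde z_k$, from the same initial value. We assume $B\ne0$, since otherwise no attack has any effect.

### 2.2 Attack Model

The attacker knows the model and observes
$$o_k=\rho z_k+\sqrt{1-\rho^2}\,z_k',\qquad 0\le\rho\le1,$$
where $z'$ is an independent copy of $z$. The usual setting is $\rho=1$, while $\rho=0$ describes an attacker who cannot read the link. Throughout,
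$$\theta=(1+\rho)/2 .$$

An *attack* makes $\tilde z_k$ a measurable function of $o_1^k$ and of independent private coins $\chi_1,\dots,\chi_k$. It is *memoryless* if $\tilde z_k=f_k(o_k,\chi_k)$. We consider three kinds of memory of size $r$, each with a deterministic initial value.

- **(a) Bits.** $(\tilde z_k,M_{k+1})=f_k(M_k,o_k,\chi_k)$, with $M_k\in\{0,1\}^r$ and $f_k$ arbitrary.
- **(b) Linear registers.** The same recursion, with $M_k\in\mathbb R^r$, $f_k$ affine and square-integrable coins.
- **(c) Past attack signals.** $\tilde z_k=f_k(\tilde z_{k-r}^{k-1},o_k,\chi_k)$, with $f_k$ arbitrary.

All maps may depend on $k$. The recursion of Liu et al. (2020) is of type (b) with $r=m$ and of type (c) with $r=1$.

### 2.3 Stealthiness Metric

For $\epsilon>0$, we call an attack *$\epsilon$-stealthy* if
$$\limsup_{k\to\infty}\tfrac1kD(\tilde z_1^k)\le\epsilon .$$
This is the constraint under which Liu et al. (2020) optimize, and we take it as the definition. Its relation to false-alarm exponents is discussed by Bai et al. (2017a).

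### 2.4 Performance Degradation Metric

Let $a_k=z_k-\tilde z_k$. The gap between the local and remote predictions obeys $\xi_{k+1}=A\xi_k+Ba_k$, with $\xi_1=0$. It is independent of the local prediction error, so the remote mean-square error is $\operatorname{tr}P+E|\xi_k|^2$. The *damage* is
$$J=\limsup_{k\to\infty}\frac1k\sum_{j=1}^kE|\xi_{j+1}|^2 .$$
The degradation ratio of Liu et al. (2020) is $\eta=1+J/\operatorname{tr}P$.

Put $G(\zeta)=(I-\zeta A)^{-1}B$. On the unit circle let $\mathcal W=G^*G=\sum_{j\in\mathbb Z}W_j\zeta^j$, and let $\gamma=\max\|\mathcal W\|$. Then $W_j=B^TOA^jB$ for $j\ge0$, where $O=\sum_{l\ge0}(A^l)^TA^l$.

### 2.5 Problems of Interest

Let $J^*$ be the supremum of $J$ over all $\epsilon$-stealthy attacks with $\rho=1$ and unlimited memory.

1. What fraction of $J^*$ can a memoryless attack guarantee on every plant?
2. How much memory is needed to guarantee more?

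## 3. Preliminary Results

Write $h(s)=s^2-1-2\log s$, and note that $h(s)\le2(s-1)^2$ for $s\ge1$.

**Lemma 1.** *Let $D(X)<\infty$.*

*(i) $X$ can be coupled with a standard Gaussian $Z$ so that $E|X-Z|^2\le2D(X)$. Hence $|EX|^2\le2D(X)$, and $\|T^{1/2}X\|_2\le\sqrt{\operatorname{tr}T}+\sqrt{2D(X)}$ whenever $0\preceq T\preceq I$.*

*(ii) For invertible $\Xi$, $\;E|X|^2\le2D(X)+E|\Xi X|^2-2\log|\det\Xi|$.*

*(iii) Let $\tilde z_j=-S_jo_j+u_j$, where $S_j\succ0$ is deterministic and $u_j$ is a function of $o_1^{j-1}$. Then $2D(\tilde z_1^k)=\sum_{j\le k}(\operatorname{tr}h(S_j)+E|u_j|^2)$.*

*Proof.* Part (i) is the inequality of Talagrand (1996). Part (ii) says that the divergence of $X$ from $\mathcal N(0,(\Xi^T\Xi)^{-1})$ is nonnegative. In (iii), $\tilde z_1^{j-1}$ determines $o_1^{j-1}$. So $\tilde z_j$ is conditionally $\mathcal N(u_j,S_j^2)$, and the chain rule applies. ∎

In the next two lemmas, $z$, $\tilde z$ and $a$ are stacked over times $1,\dots,k$. Matrices have $m\times m$ blocks, and $D=D(\tilde z)<\infty$.

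If $0\preceq V\prec I$, Cholesky factorization in reverse order, followed by polar decomposition of the diagonal blocks, gives
$$I-V=\Delta^T\Delta,\qquad \Delta\text{ block lower triangular},\qquad \Delta_{jj}=e^{-Y_j/2},\tag{1}$$
with symmetric $Y_j$. Since $\|\Delta\|\le1$, we have $Y_j\succeq0$. Such factorizations are familiar from risk-sensitive and $H_\infty$ control (Glover and Doyle, 1988).

**Lemma 2.** *Every attack satisfies*
$$E[a^TVa]\le2D+2\sum_j\operatorname{tr}(Y_j+\sinh Y_j).$$

*Proof.* Let $\Lambda$ be the block diagonal part of $\Delta$. Put $\Gamma=\Lambda+\Lambda^{-1}$ and $N=\Gamma-\Delta$. Since $\Gamma\succeq2I$ and $\|\Delta\|\le1$, we have $\|N^{-1}\|\le1$. The matrix $N$ is block lower triangular with diagonal part $\Lambda^{-1}$. Thus $\Xi=N^{-1}\Delta$ satisfies $-2\log\det\Xi=2\sum_j\operatorname{tr}Y_j$.

Put $u=\Delta\tilde z+Nz$. Then
$$\tilde z=\Delta^{-1}(u-Nz),\qquad\Delta a=\Gamma z-u,\qquad\Xi\tilde z=N^{-1}u-z .$$
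Write $a^TVa=|z|^2-2z^T\tilde z+|\tilde z|^2-|\Delta a|^2$, and bound $E|\tilde z|^2$ by Lemma 1(ii). This gives
$$
\begin{aligned}
E[a^TVa]-2D-2\sum_j\operatorname{tr}Y_j\le{}&\operatorname{tr}(2I+2\Delta^{-1}N-\Gamma^2)\\
&+2E\big[z^T(\Gamma-\Delta^{-1}-N^{-1})u\big]\\
&+E\big[|N^{-1}u|^2-|u|^2\big].
\end{aligned}
$$
The first term is $\operatorname{tr}(\Lambda^{-2}-\Lambda^2)=2\sum_j\operatorname{tr}\sinh Y_j$. The second vanishes, because $\Gamma-\Delta^{-1}-N^{-1}$ is strictly block lower triangular and $z_j$ is independent of $u_i$ for $i<j$. The third is nonpositive. ∎

The key step is to remove the factorization from this bound. For $\delta=0$, only the diagonal blocks of the weight remain, and a memoryless attacker can exploit those.

**Lemma 3.** *Let $0\preceq W\preceq I$, $\frac12\le\theta\le1$ and $0\le\delta\le\frac1{20}$. Every attack, including one that observes $z$ exactly, satisfies*
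$$(1-e^{-\theta-\delta})\,E[a^TWa]\le2D+4\theta\operatorname{tr}W+4\delta\operatorname{tr}W^2+\tfrac32\theta^2\sum_j|W_{jj}|^2 .$$

*Proof.* Put $\tau=\theta+\delta$ and $t=1-e^{-\tau}$, and take $V=tW$ in (1). In the stated ranges, $t\le\theta$ and $e^\tau-1\le1.9\,\theta$.

For $w\in[0,1]$, the power series of the logarithm gives
$$-\log(1-tw)\le tw+(\tau-t)w^2\le\theta w+\delta w^2 .$$
Taking determinants in (1),
$$\sum_j\operatorname{tr}Y_j=-\log\det(I-tW)\le\theta\operatorname{tr}W+\delta\operatorname{tr}W^2.\tag{2}$$

The $j$th diagonal block of $(I-tW)^{-1}=\Delta^{-1}\Delta^{-T}$ dominates $\Delta_{jj}^{-2}$. Also $(1-tw)^{-1}\le1+\frac{t}{1-t}w$ on $[0,1]$, by convexity. Hence
$$I+Y_j\preceq e^{Y_j}\preceq I+\tfrac{t}{1-t}W_{jj}.\tag{3}$$
Since $t/(1-t)=e^\tau-1$, this yields $\|Y_j\|\le\tau\le1.05$ and $|Y_j|\le1.9\,\theta|W_{jj}|$.

On $[0,1.05]$ we have $\sinh y\le y+y^2/5$. Therefore
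$$2\operatorname{tr}(Y_j+\sinh Y_j)\le4\operatorname{tr}Y_j+\tfrac32\theta^2|W_{jj}|^2 .$$
Lemma 2 and (2) complete the proof. ∎

A real matrix sequence $(f_j)_{j\ge0}$ has *order at most $n$* if $f_j=H_1F^jH_2$ for a stable real $n\times n$ matrix $F$. The following lemma is proved in the Appendix.

**Lemma 4.** *If $f$ has order at most $n$ and $2\le r\le n$, there is a sequence $U$ of order at most $r$ with*
$$\langle f,U\rangle=|U|^2\ge\frac{r}{400n}|f|^2 .$$

## 4. Main Results

### 4.1 Guaranteed Damage

We begin with finite horizons. Consider any time-varying, possibly unstable, linear Gaussian plant with its exact Kalman filter. The normalized innovations are still i.i.d., and the gap $\xi$ is linear in $a$. So every excess error with positive semidefinite stage and terminal weights equals $E[a^TWa]$ for some $W\succeq0$.

**Theorem 5.** *Let $W\succeq0$ be nonzero and let $D_0>0$. Put*
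$$q=\sum_j|W_{jj}|^2,\qquad\lambda=\max\{\|W\|,\ \theta\sqrt{q/D_0}\}.$$
*Let $b$ lie in the top eigenspace of $W$, with $|b|^2=2D_0-2\theta^2q/\lambda^2$. The memoryless attack*
$$\tilde z_j=-(I+\theta W_{jj}/\lambda)\,o_j+b_j$$
*has $D(\tilde z)\le D_0$. Its value of $E[a^TWa]$ is at least $1-e^{-\theta}$ times that of any attack with $\rho=1$ and $D(\tilde z)\le D_0$.*

*Proof.* Lemma 1(iii) gives $2D\le2\theta^2q/\lambda^2+|b|^2=2D_0$.

Let $S_j=I+\theta W_{jj}/\lambda$. The $a_j$ are independent, with means $-b_j$ and covariances
$$I+2\rho S_j+S_j^2=4\theta S_j+(S_j-I)^2\succeq4\theta S_j .$$
Since $b=0$ unless $\lambda=\|W\|$, we have $b^TWb=\lambda|b|^2$. Hence
$$E[a^TWa]\ge4\theta\operatorname{tr}W+\frac{4\theta^2q}\lambda+\lambda|b|^2=2\lambda D_0+4\theta\operatorname{tr}W+\frac{2\theta^2q}\lambda .$$
By Lemma 3, applied to $W/\lambda$ with $\delta=0$, the right side is at least $1-e^{-\theta}$ times the value of any competing attack. ∎

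In steady state the offset becomes a single sinusoid, and registers can be added to the same construction.

**Theorem 6.** *For every stable plant of order $n$, every $\epsilon>0$ and every $\rho\in[0,1]$, some $\epsilon$-stealthy memoryless attack has*
$$J\ge(1-e^{-\theta})\,J^* .$$
*For $2\le r\le n$, some $\epsilon$-stealthy attack with $r$ linear registers has*
$$J\ge(1-e^{-\theta-c_0r/n})\,J^*,\qquad c_0=1/25600 .$$
*Each attack is a stable time-invariant filter of $o$ plus a deterministic sinusoid.*

*Proof.* We treat the memoryless case as $r=0$. Put $U_0=W_0$. If $r=0$, put $U_j=0$ for $j\ge1$. Otherwise obtain $(U_1,U_2,\dots)$ by applying Lemma 4 to $(W_1,W_2,\dots)$. With $\nu=\int\operatorname{tr}\mathcal W^2=|W_0|^2+2\sum_{j\ge1}|W_j|^2$, we have
$$q:=\sum_{j\ge0}|U_j|^2=\sum_{j\ge0}\operatorname{tr}W_j^TU_j\ge\max\Big\{|W_0|^2,\ \frac{r\nu}{800n}\Big\}.\tag{4}$$

*The attack.* Put $\lambda=\max\{\gamma,\theta\sqrt{q/\epsilon}\}$ and $p=2\epsilon-2\theta^2q/\lambda^2$. Let $b_k$ be a real sinusoid of mean power $p$, at a frequency and in a direction where $\mathcal W$ has eigenvalue $\gamma$. Use
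$$\tilde z_k=-o_k-\frac\theta\lambda\sum_{j=0}^{k-1}U_jo_{k-j}+b_k .$$
This attack is $\epsilon$-stealthy by Lemma 1(iii). With $\sigma=\theta U(\zeta)/\lambda$, the random part of $a$ has limiting spectrum $4\theta I+2\theta(\sigma+\sigma^*)+\sigma\sigma^*$. The sinusoid contributes $\gamma p=\lambda p$ to $J$. So
$$J\ge4\theta\operatorname{tr}W_0+\frac{4\theta^2q}{\lambda}+\lambda p=2\lambda\epsilon+4\theta\operatorname{tr}W_0+\frac{2\theta^2q}\lambda.\tag{5}$$

*The comparison.* Write $\sum_{j\le k}|\xi_{j+1}|^2=a^TW^{(k)}a$. Counting also the free response after the horizon shows that $0\preceq W^{(k)}\preceq T_k(\mathcal W)$. Hence
$$\|W^{(k)}\|\le\gamma,\qquad W^{(k)}_{jj}\preceq W_0,\qquad\operatorname{tr}(W^{(k)})^2\le k\nu .$$
Apply Lemma 3 to $W^{(k)}/\lambda$ with $\delta=c_0r/n$. Multiply by $\lambda/k$ and let $k\to\infty$ to get
$$(1-e^{-\theta-\delta})J^*\le2\lambda\epsilon+4\theta\operatorname{tr}W_0+\frac{4\delta\nu+\frac32\theta^2|W_0|^2}\lambda .$$
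By (4), $4\delta\nu\le q/8\le\theta^2q/2$ and $|W_0|^2\le q$. So this bound is at most the right side of (5). ∎

The constant $c_0$ has not been optimized.

### 4.2 Limits of Attacks with Small Memory

The hardest plants respond equally to many narrow frequency bands. Two lemmas construct them. For a stable filter $G$, let $J_G$ be the upper limit of the mean output power when $G$ is driven by $a$. Let $J_G^*$ be its supremum over $\epsilon$-stealthy attacks with $\rho=1$.

**Lemma 7.** *Let $G$ be a stable real rational $m\times m$ filter of McMillan degree at most $n-2m$, and let $\epsilon,s>0$. There are a stable plant of order $n$ with $m$ sensors and a number $\beta>0$ such that every $\epsilon$-stealthy attack has $J_G\le J/\beta^2\le J_G+s$.*

*Proof.* Realize the sequence $(0,G_0,G_1,\dots)$ as $HA^jB_0$, with $A$ stable of size $n$. If $\xi_{k+1}=A\xi_k+AB_0a_k$, then $H\xi_{k+1}$ is the output of $G$.

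Change coordinates by $(H^TH+s'I)^{1/2}$. The new squared state norm is $|H\xi|^2+s'|\xi|^2$. By Lemma 1(i), the mean power of $a$ is at most $(2\sqrt m+\sqrt{2\epsilon})^2$. So the second term contributes at most $s$ when $s'>0$ is small.

In the new coordinates, set
$$P=\sum_{j\ge0}A^j(A^j)^T,\quad C=\beta B_0^TP^{-1},\quad R=I-CPC^T,\quad Q=I+\beta^2AB_0B_0^TA^T .$$
For small $\beta$ we have $R\succ0$. Substitution shows that $P$ solves the filter Riccati equation, whose positive semidefinite solution is unique. Then $\Sigma=I$ and $B=\beta AB_0$. ∎

It therefore suffices to bound $J_G/J_G^*$. Let $1_\mu$ be the indicator of the band $|\omega|\le\pi\mu$, where $0<\mu<1$.

**Lemma 8.** *Let $g$ be a stable real scalar filter with $\int\big||g|^2-1_\mu\big|\le x\mu$. For an integer $L\ge1$, put*
$$G(\zeta)=g(\zeta^L)I_m,\qquad\epsilon=2m\mu(e^\theta-1-\theta).\tag{6}$$
*Then $J_G^*\ge4m\mu e^\theta(1-\mu-x)$.*

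*Proof.* Let $\Psi$ be the bounded outer function with $|\Psi|^2=e^{\theta(1_\mu-\mu)}$ and $\Psi(0)=1$. Its coefficients are real. Use the attack $\tilde z=z-2\Psi(\zeta^L)z$. By Lemma 1(iii), its divergence rate is
$$2m\Big(\int|\Psi|^2-1\Big)=2m\Big(e^{-\theta\mu}\big(1+\mu(e^\theta-1)\big)-1\Big)\le\epsilon,$$
where we used $e^{-\theta\mu}\le1/(1+\theta\mu)$. Its damage is $4m\int|g\Psi|^2\ge4m\,e^{\theta(1-\mu)}(1-x)\mu$, which implies the claim. ∎

**Theorem 9.** *Fix $\rho\in[0,1]$ and $\epsilon,\delta>0$. There are $m$ and $c>0$ such that, for all large $n$, some stable plant of order $n$ with $m$ sensors has the following property. Every $\epsilon$-stealthy attack with memory of type (a), (b) or (c) and size $r\le cn$ satisfies*
$$J\le(1-e^{-\theta}+\delta)\,J^* .$$
*If $\epsilon$ is small enough in terms of $\delta$, one can take $m=1$.*

*Proof.* Define $\kappa=m\mu$ by the second relation in (6), so that $2\epsilon\le3\kappa$. We will need $\mu$ to be small in terms of $\delta$ alone. This is arranged by taking $m$ large, and $m=1$ suffices for small $\epsilon$.

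Take a Fejér mean of $1_\mu$ within $\mu^2$ of $1_\mu$ in $L^1$. By the Fejér–Riesz theorem it equals $|g|^2$ for a real polynomial $g$, of degree $d$ say. Then $|g|\le1$ and $\int|g|^2=\mu$. Define $G$ by (6) with $L=\lfloor(n-2m)/(md)\rfloor$. Lemma 8 gives
$$J_G^*\ge4\kappa e^\theta(1-2\mu).\tag{7}$$

*Step 1: reduction to correlations between blocks.* It suffices to consider horizons $k$ divisible by $L$. Cut $\{1,\dots,k\}$ into blocks by any grid of spacing $L$. The expected output energy is at most $E[a^TTa]$, where $T=T_k(G^*G)\preceq I$. The matrix $T$ couples only times that differ by multiples of $L$. So its restriction to each block is $\mu I$.

Suppose a random vector $\alpha$ has the same cross moments as $a$ between distinct blocks:
$$E[\alpha^{(j)}\alpha^{(i)T}]=E[a^{(j)}a^{(i)T}]\qquad(i\ne j).\tag{8}$$
Then
$$E[a^TTa]=\mu E|a|^2+E[\alpha^T(T-\mu I)\alpha]\le\mu E|a|^2+E|\alpha|^2.\tag{9}$$
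For each type of memory we find such an $\alpha$ with
$$\limsup_k\frac{\|\alpha\|_2}{\sqrt k}\le\sqrt{2\epsilon}+c_1\sqrt{\frac{r+1}L},\tag{10}$$
where $c_1$ depends only on $m$ and $\epsilon$. Write $D=D(\tilde z_1^k)$.

*Step 2: bits.* As in streaming lower bounds, condition on the list $\mathcal M$ of memory states at the ends of the blocks. Only this state passes from one block to the next, so the blocks of $(z,\tilde z)$ are conditionally independent given $\mathcal M$. Hence $\alpha=E[a\mid\mathcal M]$ satisfies (8).

Lemma 1(i), applied conditionally, gives
$$E\big|E[X\mid\mathcal M]\big|^2\le2D(X)+2I(X;\mathcal M),\tag{11}$$
where $I(\cdot\,;\cdot)$ is mutual information. The entropy of $\mathcal M$ is at most $rk/L$. Taking $X=z$ and $X=\tilde z$ gives $\|\alpha\|_2\le\sqrt{2D}+3\sqrt{rk/L}$.

*Step 3: linear registers.* Let $\bar M_j\in\mathbb R^{r+1}$ be the state at the start of block $j$, with a constant $1$ appended. Given everything before block $j$, the mean of $a^{(j)}$ is $H_j\bar M_j$ for a deterministic matrix $H_j$. The conditional mean of $\bar M_{j+1}$ is also linear in $\bar M_j$. So for $i<j$ there are matrices $F_{ji}$ with
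$$E[a^{(j)}a^{(i)T}]=H_jF_{ji}\,E[\bar M_{i+1}a^{(i)T}].$$

Let $\Pi_j$ project orthogonally onto the span of the columns of $H_j$ and of $E[a^{(j)}\bar M_{j+1}^T]$. Its rank is at most $2r+2$, and $\alpha^{(j)}=\Pi_ja^{(j)}$ satisfies (8). Lemma 1(i) gives $\|\alpha\|_2\le\sqrt{2D}+2\sqrt{(2r+2)k/L}$.

*Step 4: past attack signals.* We may assume $r<L$. Write the chain rule as $D=\sum_lD_l$, where $D_l$ is the mean divergence of $\tilde z_l$ given $\tilde z_1^{l-1}$. Let $\mathcal B$ consist of the times in the $r$ residue classes that precede the cuts, and let $\mathcal I$ be the other times. Averaging over the $L$ positions of the grid, we can choose one with $\sum_{l\in\mathcal B}D_l\le rD/L$.

Put $\mathcal M=\tilde z_{\mathcal B}$. As in Step 2, $\alpha=E[a\mid\mathcal M]$ satisfies (8). By the chain rule, the mean divergence of $\tilde z_{\mathcal I}$ given $\mathcal M$ is $D-D(\mathcal M)$. Applying Lemma 1(i) to $\mathcal M$, and conditionally to $\tilde z_{\mathcal I}$, gives
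$$\|E[\tilde z\mid\mathcal M]\|_2\le\sqrt{mrk/L}+\sqrt{2D}.$$

Now expand $D(z_{\mathcal I},\tilde z_{\mathcal B})$ by the chain rule in time order. A time in $\mathcal I$ contributes zero, since $z_l$ is independent of the past. A time $l\in\mathcal B$ contributes at most $D_l$, by convexity, because the law of $\tilde z_l$ given the entire past depends only on $\tilde z_1^{l-1}$. Thus
$$I(z_{\mathcal I};\mathcal M)\le D(z_{\mathcal I},\tilde z_{\mathcal B})\le rD/L .$$
By (11), $E|E[z\mid\mathcal M]|^2\le mrk/L+2rD/L$. This proves (10) in the last case.

*Step 5: conclusion.* The sequence $z-\rho o$ is independent of $o$ and of the coins. Hence $E[z^T\tilde z]=\rho E[o^T\tilde z]$, and Lemma 1(i) gives $E|a|^2\le4\theta(\sqrt{mk}+\sqrt{2D})^2$. By (9) and (10),
$$J_G\le4\theta\kappa\big(1+\sqrt{3\mu}\big)^2+\Big(\sqrt{2\epsilon}+c_1\sqrt{(r+1)/L}\Big)^2 .$$
Take $\mu$ small, then $c$ small and $n$ large. The ratio of this bound to the right side of (7) comes arbitrarily close to
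$$\frac{4\theta\kappa+2\epsilon}{4\kappa e^\theta}=1-e^{-\theta}.$$
Lemma 7 turns $G$ into a plant. ∎

These estimates hold on long finite horizons, so the constant in Theorem 5 is also best possible. Theorems 6 and 9 together give a threshold.

**Corollary 10.** *Fix $\epsilon$ and $\rho$. Let $F(r,n)$ be the infimum, over stable plants of order $n$, of the best fraction $J/J^*$ attainable with $r$ linear registers. For $r_n\le n$, we have $F(r_n,n)\to1-e^{-\theta}$ if and only if $r_n/n\to0$.*

For time-invariant recursions, the gain $r/n$ in Theorem 6 has nearly the right size. The proof is in the Appendix.

**Theorem 11.** *Let $\rho=1$ and $1\le r\le n/2$. Consider attacks $\tilde z=\tilde z^\circ+b$, where $b$ is any deterministic signal and $\tilde z^\circ$ is the zero-state output of a stable time-invariant linear system of order at most $r$, driven by $z$ and by centered i.i.d. coins of finite variance. There are a stable single-sensor plant of order $n$ and an $\epsilon>0$ for which every such $\epsilon$-stealthy attack has*
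$$J\le\Big(1-\frac1e+c_2\,\frac rn\log^3\frac nr\Big)J^*,$$
*where $c_2$ is an absolute constant.*

### 4.3 Scalar Systems

**Theorem 12.** *Let $n=m=1$ and $\rho=1$, and let $J_0$ be the largest damage of an $\epsilon$-stealthy memoryless attack. Then*
$$\min_{\epsilon>0}\frac{J_0}{J^*}=\frac{2+|A|}{2+2|A|}.$$

*Proof.* Multiplying $z_k$ and $\tilde z_k$ by $(-1)^k$ if necessary, assume $A>0$. Scale so that $B=1-A$. Then $\gamma=1$ and $W_0=(1-A)/(1+A)$. Put $t=(2+A)/(2+2A)$.

For $0\le x<1$, calculus gives
$$\psi(x):=\max_{s>0}\big[x(1+s)^2-h(s)\big]=2(y+\sinh y),\qquad e^{-y}=1-x,$$
with maximizer $s=1/(1-x)$.

*Lower bound.* For all real $\xi$ and $u$,
$$\frac{\xi^2-(A\xi+Bu)^2}{1-A^2}+u^2-t\xi^2=\frac{2A}{1+A}\Big(u-\frac\xi2\Big)^2\ge0 .$$
Let $v$ be an input sequence with $v_j=1$ and $v_i=0$ for $i<j$. Summing the inequality along its response, starting from $\xi_{j+1}=B$, gives $t\,v^TW^{(k)}v\le W_0+|v|^2-1$.

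Take $V=tW^{(k)}/\lambda$ in (1), with $\lambda\ge1$. Since $\Delta_{jj}^2$ is the minimum of $v^T(I-V)v$ over such $v$, we get $\Delta_{jj}^2\ge1-W_0/\lambda$. Lemma 2 yields
$$tJ^*\le\lambda\big(2\epsilon+\psi(W_0/\lambda)\big).\tag{12}$$
Choose the least $\lambda\ge1$ for which $s=1/(1-W_0/\lambda)$ has $h(s)\le2\epsilon$. The memoryless attack $\tilde z_k=-sz_k+\sqrt{2\epsilon-h(s)}$ attains the right side of (12). So $J_0\ge tJ^*$.

*Equality.* Suppose a memoryless attack has means $b_j$ and standard deviations $s_j$. Then $2D\ge\sum_j(b_j^2+h(s_j))$, and its accumulated damage is at most $\sum_j(b_j^2+W_0(1+s_j)^2)$. Hence $J_0\le2\epsilon+\psi(W_0)$.

Now put $s=1/(1-W_0)$ and consider $\tilde z_k=-sz_k-\xi_k/2$. Its damage is $J=4(1-A)(1+s)^2/(3+A)$. By Lemma 1(iii), it is $\epsilon$-stealthy for $2\epsilon=h(s)+J/4$. At this $\epsilon$,
$$J_0\le W_0(1+s)^2+J/4=tJ\le tJ^* .\qquad∎$$

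**Remark 13.** The recursion $\tilde z_k=T\tilde z_{k-1}+Sz_k$ guarantees no positive fraction, even for scalar plants. With $s^2=S^2/(1-T^2)$, stealthiness means $h(s)-\log(1-T^2)\le2\epsilon$. This bounds the peak gain $\bar g=|S|/(1-|T|)$ in terms of $\epsilon$ alone, and $J\le(1+\bar g)^2W_0$. A sinusoid already gives $J^*\ge2\epsilon\gamma=2\epsilon W_0(1+|A|)/(1-|A|)$. So for fixed $\epsilon$, $J/J^*\to0$ as $|A|\to1$.

## 5. Numerical Example

We evaluate the formulas above on the plant of Liu et al. (2020), with $A=0.4$, $C=1$, $Q=0.2$ and $R=0.5$. At $\epsilon=1$, the best memoryless attack is $\tilde z_k=-1.75z_k+1.028$, and it gives $\eta=1.592$. Theorem 12, with $t=6/7$, shows that no causal attack exceeds $\eta=1.692$. Liu et al. report about $1.68$, so their recursion is nearly optimal here. The ratio $6/7$ is attained at $\epsilon\approx1.139$.

A slow plant behaves differently. Change $A$ to $0.99$ and keep $\epsilon=1$. Then $W_0/P\approx22.6$ and $\gamma/P\approx4504$. The memoryless attack $\tilde z_k=-z_k+\sqrt2$ gives $\eta>9000$. In Remark 13 we have $\bar g<11.2$, so every stealthy choice of $(T,S)$ gives $\eta<3400$.

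## 6. Conclusion

For linear Gaussian plants under a sequence-level KL constraint, memory multiplies the damage of an attack on the innovations by at most $e/(e-1)\approx1.58$, and this factor is best possible. Improving the memoryless guarantee by a fixed amount requires memory proportional to the plant order.

The case $\rho=0$ matters for mitigation. An attacker who knows the model and can overwrite the link, but can neither read nor remember anything, still obtains $1-e^{-1/2}\approx39\%$ of the maximal damage.

The logarithmic gap between Theorems 6 and 11 remains open. So does the sharp constant for each fixed plant order $n\ge2$.

## Appendix

*Proof of Lemma 4.* We combine a weighted Hankel estimate of the kind found in Peller (2003) with matching pursuit (Mallat and Zhang, 1993). Put
$$M=\max_{|\zeta|<1}(1-|\zeta|^2)^{1/2}\|f(\zeta)\| .$$
For $i,j\ge0$, let $l=i+j$ and $p_{ij}=(i+1)(j+1)$. Define block matrices
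$$\mathsf H_{ij}=p_{ij}^{-1/4}f_l,\qquad\mathsf K_{ij}=\frac{6p_{ij}^{5/4}f_l}{(l+1)(l+2)(l+3)} .$$
Since $\sum_{i+j=l}p_{ij}=(l+1)(l+2)(l+3)/6$, we have $\operatorname{tr}\mathsf H^T\mathsf K=|f|^2$. The rank of $\mathsf H$ is at most $n$, and $\sum_{i+j=l}p_{ij}^{-1/2}\le\pi$. So the trace norm of $\mathsf H$ is at most $\sqrt{\pi n}\,|f|$.

For a finitely supported real vector sequence $x$, put $X(\zeta)=\sum_i(i+1)^{5/4}x_i\zeta^i$, and define $Y$ from $y$ likewise. With normalized area measure $d\mathcal A$ on the unit disc,
$$x^T\mathsf Ky=3\int X(\bar\zeta)^Tf(\zeta)Y(\bar\zeta)(1-|\zeta|^2)^2\,d\mathcal A\le3M\int|X||Y|(1-|\zeta|^2)^{3/2}\,d\mathcal A .$$
Moreover,
$$\int_0^1s^i(1-s)^{3/2}ds\le\int_0^\infty e^{-(i+1)u}u^{3/2}du\le\tfrac43(i+1)^{-5/2}.$$
Cauchy–Schwarz now gives $\|\mathsf K\|\le4M$. Hence $|f|^2\le4M\sqrt{\pi n}\,|f|$, so $M^2\ge|f|^2/(51n)$.

Choose $\zeta$ and complex unit vectors $u,v$ with $(1-|\zeta|^2)^{1/2}u^*f(\zeta)v=M$. The sequence $\operatorname{Re}[(1-|\zeta|^2)^{1/2}\zeta^j\bar uv^T]$ has order at most $2$ and norm at most $1$. Its inner product with $f$ is $M$. Subtracting the projection of $f$ onto it lowers $|f|^2$ by at least $M^2$.

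Repeat this $\lfloor r/2\rfloor\ge r/3$ times. Every residual has order at most $2n$. We obtain $U'$ of order at most $r$ with
$$|f-U'|^2\le e^{-r/(306n)}|f|^2\le\Big(1-\frac r{400n}\Big)|f|^2 .$$
Take $U$ to be the orthogonal projection of $f$ onto the line through $U'$. ∎

*Proof of Theorem 11.* Put $x=r/n$. We may assume that $x$ is below an absolute constant, since otherwise a large $c_2$ makes the claim trivial. All implied constants are absolute.

*The plant.* Newman (1964) showed that, for $d\ge5$, the polynomial $p(s)=\prod_{j=0}^{d-1}(s+e^{-j/\sqrt d})$ satisfies $|p(-s)/p(s)|\le e^{-\sqrt d}$ on $[e^{-\sqrt d},1]$. Take $d=\lceil\log^2(1/x)\rceil$, and put
$$H(\Omega)=\frac{p(s)^2}{p(s)^2+\Omega^4p(-s)^2},\qquad s=\frac{1-\Omega^2}{1+\Omega^2}.$$
Then $0\le H\le1$. Also $1-H\le x^2$ where $s\ge x$, and $H\le x^2\Omega^{-4}$ where $s\le-x$. So $H$ is within $O(x)$ of $1_{[-1,1]}$ in $L^1(\mathbb R)$.

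Substitute $\Omega=\tan(\omega/2)/\tan(\pi\mu/2)$ and take a spectral factor. This gives a stable real filter $g$ of degree at most $2d+2$, with $|g|\le1$ and $\int||g|^2-1_\mu|=O(x\mu)$.

Use (6) with $m=\theta=1$ and $L=\lfloor(n-2)/(2d+2)\rfloor$. Put $\alpha=r/L$, so that $x\le\alpha=O(x\log^2(1/x))$. We take $\mu$ sufficiently small in terms of $x$. Lemma 8 gives $J_G^*\ge4e\mu(1-O(x))$.

*The attack.* Let $a^\circ=z-\tilde z^\circ$ have limiting spectrum $\Phi$. For bounded even $f$, we have $k^{-1}E[a^{\circ T}T_k(f)a^\circ]\to\int f\Phi$. On each horizon, $D(\tilde z)=D(\tilde z^\circ)+|b|^2/2$. Let $\epsilon^\circ$ be the lower limit of $D(\tilde z^\circ)/k$. Then
$$J_G\le\int|G|^2\Phi+2(\epsilon-\epsilon^\circ).\tag{13}$$

The spectrum $\Phi$ is a ratio of trigonometric polynomials of degree at most $r$. So $\mathcal E=\{\Phi>4+\alpha\}$ is a union of at most $r$ arcs. Let $\ell$ be its normalized length. Lemma 1(i), with $T=T_k(1_{\mathcal E})$, gives
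$$\sqrt{(4+\alpha)\ell}\le2\sqrt\ell+\sqrt{2\epsilon}.$$
Since $\epsilon=2(e-2)\mu$, it follows that $\ell\le\alpha$ for small $\mu$, uniformly over the attacks. As $|G|^2$ has period $2\pi/L$,
$$w:=\int_{\mathcal E}|G|^2\le(\ell+r/L)\int|G|^2\le4\alpha\mu .$$

Apply Lemma 2 to $\tilde z^\circ$ with $V=(1-\alpha)T_k(|G|^21_{\mathcal E})$. The determinant identity in (2) and convexity give $\sum_jY_j\le kw\log(1/\alpha)$. Inequality (3) holds for every $t\in(0,1)$, and it gives $Y_j\le w/\alpha\le1$. Thus $\sinh Y_j\le2Y_j$, and
$$(1-\alpha)\int_{\mathcal E}|G|^2\Phi\le2\epsilon^\circ+24\mu\alpha\log(1/\alpha).$$

Outside $\mathcal E$ we have $\Phi\le4+\alpha$. Substituting in (13),
$$J_G\le4\mu+2\epsilon+O\big(\mu\alpha\log(1/\alpha)\big)=4(e-1)\mu+O\big(\mu x\log^3(1/x)\big).$$
Divide by the lower bound on $J_G^*$ and apply Lemma 7. ∎
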